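# A censoring barrier for the almost complete rate of trimmed local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kaplan–Meier weighted trimmed local linear estimator of [1], defined by global minimization, for a censored lifetime and a functional covariate with regularly varying small ball probability. We assume standard smoothness and conditional tails comparable to the marginal tail. For light-tailed lifetimes whose extreme observations are uncensored with limiting probability $p\in(0,1)$, we find a bandwidth threshold and its exact constant. Above it the rate of [1] holds. Below it the estimator is not even almost completely bounded. In a model of dimension $d$ and Hölder exponent $b_1$ with $p<d/(2b_1+d)$, the best almost complete rate is $(\log n/n)^{pb_1/d}$, and an oracle choice among vanishing bandwidths cannot improve the exponent. Under uniform censoring that ends before the lifetimes do, no admissible deterministic bandwidth gives almost complete convergence. Capping the weights removes both obstructions.

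## 1. Introduction

Trimming protects a regression fit from large residuals, and Kaplan–Meier weights correct it for censoring. The paper [1] combines both with the functional local linear method of [2]. Its Theorem 3.1 states the almost complete (a.co.) rate
$$h^{\min(b_1,b_2)}+\sqrt{\log n/(n\phi_x(h))}$$
whenever $h\to0$ and $n\phi_x(h)/\log n\to\infty$, where $\phi_x$ is the small ball probability.

No condition is placed there on the tail of the censoring law. This looks harmless, since the trimmed score vanishes outside a compact window. But the estimator is a global minimizer, and a line through one heavily weighted observation can beat the line that fits the others. We determine how often this happens and what it costs. In particular, the theorem of [1] needs an additional hypothesis.

Upper bounds for related weighted estimators are given in [3] and [4], and breakdown points under censoring in [5]. The Kaplan–Meier estimator on the whole line is studied in [6], and the extreme censored and uncensored observations in [7]. That one large summand can prevent complete convergence goes back to Erdős [8]. Our Lemma 5.4 uses the moment method applied to random Euler products in [9]. Truncating large weights is also an old device [10]. We know of no earlier lower bound of the present kind for a robust local estimator.

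Section 2 recalls the estimator and Section 3 states the results. Section 4 gives examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. The trimmed local linear estimator

Let $(X_i,Y_i)$ be i.i.d., with $X_i$ in a semi-metric space and $Y_i\ge0$ of density $f$ and survival function $S$. The censoring times $C_i\ge0$ are i.i.d., independent of the pairs, with continuous survival function $G$. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$. Put $H=SG$ and $\tau=\sup\{t:H(t)>0\}$.

Let $S_n,G_n$ be the Kaplan–Meier estimators, so that $H_n=S_nG_n$ is the empirical survival function of the $T_i$. The weights are $W_i=\delta_i/G_n(T_i-)$, where the left limit avoids a division by zero at the largest observation. Ranking from the top, $T_{[1]}>T_{[2]}>\cdots$, we have
$$\frac{W_{[j]}}n=\frac{\delta_{[j]}\,\Xi_j}{j},\qquad \Xi_j=S_n(T_{[j]}-)=\prod_{i>j}\Big(1-\frac{\delta_{[i]}}i\Big).\tag{2.1}$$
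Thus $W_i\ge\delta_i$, the numbers $W_i/n$ are the jumps of $1-S_n$, and $\Xi_j/j$ is nonincreasing in $j$.

Fix a point $x$ and a trimming level $q>0$. Let $\Delta$ be a signed version of the semi-metric. We take both locating functions of [1] equal to $\Delta$ and write
$$U_i=\Delta(x,X_i)/h,\quad B_h=\{x':|\Delta(x,x')|\le h\},\quad \phi=\phi_x(h)=P(X\in B_h),\quad k=n\phi .$$
The score $\psi(y)=y1_{\{|y|<q\}}$ has primitive $\frac{q^2}{2}(1-g)$, where $g(y)=(1-y^2/q^2)_+$. The estimator of [1] is therefore $\hat\theta=\hat a$, where $(\hat a,\hat b)$ maximizes over $\mathbb R^2$
$$M_n(a,b)=\frac1k\sum_{i=1}^nW_iK(U_i)\,g(T_i-a-bU_i).$$
Our results hold for every choice of maximizer. The line $(a,b)$ *meets* observation $i$ if $|T_i-a-bU_i|<q$. Recall that $Z_n=O_{a.co.}(u_n)$ means $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$.

## 3. Assumptions and main results

Below, $c$ and $C$ are generic positive constants and $\mathcal N_x$ is a neighborhood of $x$.

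**(A1)** As $h\to0$, the law of $\Delta(x,X)/h$ given $X\in B_h$ converges weakly to a law $\mu$ with $\mu([-u,u])=u^d$ for $0\le u\le1$, where $d>0$.

**(A2)** $K$ vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and $0\le K\le K(0)=1$.

**(A3)** The conditional density $f(\cdot|x')$ is $L^1$-continuous at $x'=x$. There are $C_0$ and $y_0<\tau$ such that, for $x'\in\mathcal N_x$, we have $f(y|x')\le C_0f(y)$ for all $y$ and $f(y|x')\ge f(y)/C_0$ for $y\ge y_0$.

**(A4)** The function $m(a)=E[g(Y-a)|X=x]$ has a unique maximizer $\theta$, and $\theta+q<\tau$. Near $(x,\theta)$, the function $\Gamma(x',t)=E[\psi(Y-t)|X=x']$ has a $t$-derivative $v(x',t)$, which is continuous and negative at $(x,\theta)$. Also $|\Gamma(x',\theta)|\le C|\Delta(x,x')|^{b_1}$ with $b_1>0$.

**(A5)** $h=h_n\to0$ and $k/\log n\to\infty$.

**(A6)** $\tau=\infty$, $Y$ has all moments, $G$ is absolutely continuous, and $P(\delta=1|T=t)\to p\in(0,1)$ as $t\to\infty$.

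The sign of $v$ is the one appropriate to a minimum of the trimmed loss; it is printed the other way in [1].

Under (A6), define $t_n$ by $H(t_n)=\log n/n$, and put $s_n=S(t_n)=n^{-p+o(1)}$. Set
$$c_p=\int_0^\infty\Big[\log\big(1-p+pe^{-1/u}\big)+\frac pu1_{\{u>1\}}\Big]du,\qquad \kappa_p=p\,e^{-1-c_p/p},$$
$$M^*=m(\theta)\int K\,d\mu,\qquad A^*=\frac1{M^*}\Big(\frac{1-p}{\kappa_p}\Big)^p .$$

**Theorem 3.1.** *Assume (A1)–(A6).*

(i) *If $\phi_x(h_n)/s_n\to A\in(0,\infty)$, then for every $\varepsilon>0$,*
$$P(|\hat\theta-\theta|>\varepsilon)=n^{-p-\kappa_p(AM^*)^{1/p}+o(1)}.$$

(ii) *If $\liminf\phi_x(h_n)/s_n>A^*$, then*
$$|\hat\theta-\theta|=O_{a.co.}\Big(h^{b_1}+\sqrt{\log n/(n\phi_x(h))}\Big).\tag{3.1}$$

(iii) *If $\limsup\phi_x(h_n)/s_n<A^*$, then $\sum_nP(|\hat\theta-\theta|>\varepsilon)=\infty$ for every $\varepsilon>0$, however large.*

The numerical work in [1] selects $h$ from the data. To cover such rules, call $h$ *proper* if $W_iK(U_i)>0$ for at least two observations. Otherwise the data do not determine a line.

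**Theorem 3.2.** *Assume (A1)–(A4) and (A6), and fix $\varepsilon,\zeta>0$. For large $n$, with probability at least $c/n$, we have $|\hat\theta(h)-\theta|>\varepsilon$ simultaneously for all proper $h$ with $\phi_x(h)\le n^{-p-\zeta}$.*

The next condition says that the bias really has order $h^{b_1}$.

**(B)** $\int uK(u)\,d\mu(u)=0$. On $\mathcal N_x$, $\Gamma(\cdot,\theta)$ does not change sign and $|\Gamma(x',\theta)|\ge c|\Delta(x,x')|^{b_1}$.

**Corollary 3.3.** *Assume (A1)–(A4), (A6) and (B). Suppose that $\phi_x(h)\asymp h^d$, $S\asymp H^p$ and $p<d/(2b_1+d)$. Put $u_n=(\log n/n)^{pb_1/d}$.*

(i) *Some bandwidth sequence gives the a.co. rate $u_n$. No sequence satisfying (A5) gives an a.co. rate that is $o(u_n)$.*

(ii) *For every $\bar h_n\to0$ and $\zeta>0$, and all large $n$,*
$$P\Big(\inf_{h\le\bar h_n,\ h\text{ proper}}|\hat\theta(h)-\theta|\ge n^{-pb_1/d-\zeta}\Big)\ge c/n .$$

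The restriction on $p$ is sharp. If $p\ge d/(2b_1+d)$, Theorem 3.1(ii) gives the classical rate $(\log n/n)^{b_1/(2b_1+d)}$.

Limited follow-up is worse.

**Theorem 3.4.** *Assume (A1)–(A5). Suppose that $\tau<\infty$, $S(\tau)>0$, $f$ is bounded away from zero on $[y_0,\tau]$, and $G(\tau-u)\asymp u^\gamma$ as $u\downarrow0$, with $\gamma>0$. Then, for $\varepsilon=(\tau-\theta-q)/3$ and large $n$,*
$$P(|\hat\theta-\theta|>\varepsilon)\ge c\,(n\phi_x(h))^{-1/\gamma}.$$
*If $\gamma\ge1$, no sequence satisfying (A5) makes $\hat\theta$ converge to $\theta$ almost completely.*

These obstructions belong to the estimator and can be removed.

**Proposition 3.5.** *Assume (A1)–(A5). Replace $W_i$ by $\min(W_i,\omega_n)$, where $\omega_n\to\infty$ and $\omega_n\log n/k\to0$. Then (3.1) holds.*

## 4. Examples

Let $X$ be uniform on the unit ball, centered at $x$, of a $d$-dimensional space of curves. Let $\Delta(x,x')=\pm\|x'-x\|$, with the sign of the first coordinate of $x'-x$. Take $K(u)=(1-u^2)_+$, $0<b_1\le1$ and
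$$Y=r(X)+E,\qquad r(x')=1-\|x'-x\|^{b_1},$$
where $E$ is standard exponential and independent of $X$. Then (A1)–(A3) hold with $y_0=1$, provided $\tau>1$.

For $|a|<q$,
$$\Gamma_0(a):=\int_0^\infty\psi(y-a)e^{-y}dy=1-a-(1+q)e^{-a-q}.$$
This function is strictly concave, vanishes and increases at $-q$, and is negative at $q$. It therefore has a single zero $a_0\in(-q,q)$, and $\Gamma_0'(a_0)<0$. The integral is zero for $a\le-q$ and negative for $a\ge q$. Since $\Gamma(x',t)=\Gamma_0(t-r(x'))$, conditions (A4) and (B) hold with $\theta=1+a_0$, provided $\tau>\theta+q$.

**4.1. Exponential censoring.** Let $C$ have rate $(1-p)/p$. Then (A6) holds and $S\asymp H^p$. For $b_1=1$, the classical rate is lost once the limiting censoring proportion $1-p$ exceeds $2/(d+2)$. This is 50% for $d=2$ and 20% for $d=8$. For $d=2$ and $p=1/4$, the best exponent is $1/8$, whereas capped weights give $1/4$.

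**4.2. Uniform censoring.** Let $C$ be uniform on $[0,\tau]$, with $\tau>\max(1,\theta+q)$. Theorem 3.4 applies with $\gamma=1$, so almost complete convergence fails for every bandwidth sequence satisfying (A5).

Both models satisfy the concentration, smoothness and kernel hypotheses of [1], with any $b_2<1$. The proof in [1] localizes the estimator through its Lemma 5.1, which requires a monotonicity property that the trimmed score lacks.

## 5. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for each fixed $r$. Constants may depend on $r$. By (A1), $\phi_x$ is regularly varying with index $d$. Under (A6), $d\log S=P(\delta=1|T=t)\,d\log H$, so $S$ is a regularly varying function of $H$ with index $p$.

Given $\mathcal D=(T_i,\delta_i)_{i\le n}$, the $X_i$ are independent. If $\delta_i=1$, then $X_i$ has density $f(T_i|\cdot)/f(T_i)$ with respect to the law of $X$. Hence, for $B\subset\mathcal N_x$ and $\delta_i=1$,
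$$P(X_i\in B|\mathcal D)\le C_0P(X\in B),\qquad P(X_i\in B|\mathcal D)\ge P(X\in B)/C_0\ \text{ if }T_i\ge y_0.\tag{5.1}$$
Let $0\le w_i\le\omega\delta_i$ be functions of $\mathcal D$. Using $e^z\le1+2z$ on $[0,1]$, Chernoff's bound gives
$$P\Big(\frac1k\sum w_i1_{B_h}(X_i)>\frac{2C_0}n\sum w_i+\eta\ \Big|\ \mathcal D\Big)\le e^{-\eta k/\omega}.\tag{5.2}$$

We write $*$ for the index of the largest observation. Suppose $T_*\ge3(\ell+q)$, and let a line with $|a|\le\ell$ meet both $*$ and $i$. Then $|bU_*|>T_*-\ell-q$ and $|bU_i|<T_*+\ell+q$, so
$$|U_i|\le2|U_*|.\tag{5.3}$$

**Lemma 5.1.** *If $0<\eta\le1$ and $nH(t)\ge C/\eta$, then with probability at least $1-Ce^{-c\eta^2nH(t)}$ the ratios $H_n/H$, $S_n/S$ and $G_n/G$ lie in $[e^{-\eta},e^\eta]$ on $[0,t]$.*

*Proof.* The process $H_n/H$ is a martingale. Doob's inequality and the binomial Chernoff bound give the claim for it.

Let $R(u)=nH_n(u-)$, and let $N$ count the uncensored observations. The martingale
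$$\int_0^\cdot1_{\{R\ge nH/2\}}\,(dN/R+d\log S)$$
has jumps and predictable variation at most $2/(nH(t))$ on $[0,t]$. A martingale with jumps at most $w_1$ and predictable variation at most $w_2$ exceeds $\eta$ in absolute value with probability at most $2\exp\{-\eta^2/(2w_2+2w_1\eta)\}$ [11, Appendix B].

When $R\ge nH/2$ on $[0,t]$, the quantities $-\log S_n$ and $\int dN/R$ differ by at most $\sum_{j\ge nH(t)/2}j^{-2}\le C/(nH(t))$. This proves the claim for $S_n$. Finally use $G_n=H_n/S_n$ and rescale $\eta$. ∎

Put $M(a,b)=\int K(u)\,m(a+bu)\,d\mu(u)$, so that $M\le M(\theta,0)=M^*$. For every neighborhood $\mathcal V$ of $(\theta,0)$,
$$\gamma_0:=M^*-\sup_{\mathcal V^c}M>0,\qquad \lim_{t\to\infty}\ \sup\{M(a,b):|a|+|b|\ge t\}=0.\tag{5.4}$$
Indeed, $m$ is continuous, vanishes at infinity and has a unique maximizer, and $\mu$ gives uniformly small mass to short intervals. Outside $\mathcal V$, the set $\{u\in[-1,1]:|a+bu-\theta|\le\eta\}$ is an interval of length $O(\eta)$. If $|a|+|b|\ge t$, the set $\{u\in[-1,1]:|a+bu|\le\sqrt t\}$ is an interval of length $O(t^{-1/2})$.

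**Lemma 5.2.** *Assume (A1)–(A4). Let $\bar h_n\to0$ and $\underline k_n/\log n\to\infty$. There is a neighborhood $\mathcal V$ of $(\theta,0)$ such that the following hold w.o.p., uniformly over $h\le\bar h_n$ with $k\ge\underline k_n$.*

(a) *For fixed $L\in(\theta+q,\tau)$, the contribution $M_n^L$ of the observations with $T_i\le L$ satisfies $M^L_n\le M+o(1)$ on $\mathbb R^2$ and $M^L_n(\theta,0)=M^*+o(1)$.*

(b) *Every maximizer of $M_n$ in $\mathcal V$ satisfies $|\hat a-\theta|+|\hat b|\le C(h^{b_1}+\sqrt{\log n/k})$. Under (B), it also satisfies $|\hat a-\theta|\ge ch^{b_1}-C\sqrt{\log n/k}$.*

*Proof.* For $\chi\in\{g,\psi\}$ and $l\in\{0,1\}$, consider the functions
$$\delta1_{\{T\le L\}}G(T)^{-1}K(U)U^l\chi(T-a-bU),$$
indexed by $(a,b)\in\mathbb R^2$ and $h\in[h'/2,h']$. They are bounded products of a fixed function and functions of bounded variation of affine forms, so they form a VC-type class. Their variances are $O(\phi_x(h'))$. For such a class, the centered sums are uniformly at most $C\sqrt{k\log n}$ w.o.p. [12, Propositions 2.1 and 2.2]. Only $O(\log n)$ dyadic blocks are needed. By Lemma 5.1, replacing $G$ by $G_n$ changes the sums by $O(k\sqrt{\log n/n})$.

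Now take $\chi=g$ and $l=0$. By (A1) and (A3), the expectation divided by $\phi$ converges to
$$\int K(u)\,E\big[g(Y-a-bu)1_{\{Y\le L\}}\big|X=x\big]\,d\mu(u).$$
The convergence is uniform in $(a,b)$, because $\mu$ has no atoms and the integrands have uniformly bounded variation in $u$. This proves (a).

For (b), choose $\mathcal V$ so small that, within $B_h$, its lines meet only observations below a fixed $L<\tau$. The two kinks of $g$ are convex. So at a maximizer no observation with $W_iK(U_i)>0$ has residual $\pm q$, and the gradient vanishes. With $Z=(1,U)^\top$, the uniform bound gives
$$E[K(U)Z\,\Gamma(X,a+bU)\mid X\in B_h]=O(\sqrt{\log n/k})\quad\text{at }(a,b)=(\hat a,\hat b).$$
By the mean value theorem, the left side equals
$$E[K(U)Z\,\Gamma(X,\theta)\mid X\in B_h]+\mathbf J\,(\hat a-\theta,\hat b)^\top .$$
As $h$ and $\mathcal V$ shrink, $\mathbf J$ approaches the invertible matrix $v(x,\theta)\int K(u)(1,u)^\top(1,u)\,d\mu$. The first term is $O(h^{b_1})$, which gives the upper bound.

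It follows that $\mathbf J$ converges to that matrix. Under (B) the matrix is diagonal, and the first coordinate of the first term has modulus at least $ch^{b_1}$. This gives the lower bound. ∎

We keep this $\mathcal V$ from now on. Under (A6), fix $0<\xi<p/4$ and call an observation *high* if $H(T_i)<n^{\xi-1}$.

**Lemma 5.3.** *Assume (A1)–(A4) and (A6), and fix $\eta>0$ and $\bar h_n\to0$. W.o.p. there are at most $2n^\xi$ high observations, and their total weight is at most $n^{1-3p/4}$. Moreover, w.o.p., the contribution $M_n'$ of the other observations satisfies*
$$M'_n\le M+\eta\ \text{ on }\mathbb R^2,\qquad M_n'(\theta,0)\ge M^*-\eta,$$
*for all $h\le\bar h_n$ with $\phi\ge n^{-p-\xi(1-p)/2}$.*

*Proof.* The first two claims follow from Lemma 5.1. That lemma also bounds the other weights by $\omega=n^{(1-\xi)(1-p)+o(1)}$, so $k/\omega\ge n^{\xi(1-p)/3}$.

Apply (5.2) to the non-high observations with $T_i>L$, whose total weight is at most $2nS(L)$. Do this on a dyadic grid of bandwidths, and use monotonicity of the balls in between. For large $L$, these observations contribute at most $\eta/2$ w.o.p. Lemma 5.2(a) handles the rest. ∎

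**Lemma 5.4.** *Under (A6), for fixed $J\ge1$ and $y>0$,*
$$P(\Xi_J>ys_n)\le n^{-\kappa_py^{1/p}+o(1)},\qquad P(\Xi_1>ys_n,\ \delta_*=1)\ge n^{-\kappa_py^{1/p}+o(1)}.$$

*Proof.* We first treat i.i.d. Bernoulli($p$) variables $e_i$. Put $l_i=\log\frac i{i-1}$ and
$$Q_\nu=\nu^p\prod_{i=2}^\nu\Big(1-\frac{e_i}i\Big)=\exp\sum_{i=2}^\nu(p-e_i)l_i,\qquad Q=\lim_\nu Q_\nu .$$
Since $\sum_{i>\nu}l_i^2\le1/\nu$, Hoeffding's inequality gives
$$P(|\log(Q/Q_\nu)|>\eta)\le2e^{-2\eta^2\nu}.\tag{5.5}$$
Next,
$$\log EQ^\lambda=\sum_{i\ge2}\big[p\lambda l_i+\log(1-p+pe^{-\lambda l_i})\big]=p\lambda\log\lambda+c_p\lambda+o(\lambda)\qquad(\lambda\to\infty).$$
Here the terms $p\lambda l_i$ with $i\le\lambda$ telescope. What remains, divided by $\lambda$, is a Riemann sum for $c_p$, whose integrand is bounded and is $O(u^{-2})$ at infinity. Hence, for $\sigma>0$,
$$z^{-1}\log E(Q/z^p)^{\sigma z}\to\Lambda(\sigma)=p\sigma\log\sigma+c_p\sigma\qquad(z\to\infty).$$
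The equation $\Lambda'(\sigma)=\log y$ has the solution $\sigma=y^{1/p}e^{-1-c_p/p}$, at which $\sigma\log y-\Lambda(\sigma)=\kappa_py^{1/p}$. Markov's inequality gives the upper half of
$$z^{-1}\log P(Q>yz^p)\to-\kappa_py^{1/p}.\tag{5.6}$$
For the lower half, tilt the law by $Q^{\sigma'z}$ with $\sigma'>\sigma$. Since $\Lambda$ is differentiable, $\log(Q/z^p)\to\Lambda'(\sigma')>\log y$ in probability under the tilted law. Undo the tilt and let $\sigma'\downarrow\sigma$.

Omitting the factors with $2\le i\le J$ increases tail probabilities by at most the factor $(1-p)^{1-J}$, because these factors all equal one with probability $(1-p)^{J-1}$. Requiring $e_1=1$ costs the factor $p$.

Now return to the data. Define $t'$ by $nH(t')=D\log n$, with $D$ a large constant, and let $\nu=nH_n(t')$. Then $S(t')\sim D^ps_n$. By Lemma 5.1, outside an event of probability $Cn^{-c\eta^2D}$, both $\nu/(D\log n)$ and $S_n(t')/S(t')$ lie in $[e^{-\eta},e^\eta]$. In that case
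$$\frac{\Xi_J}{s_n}=\frac{S_n(t')}{s_n}\prod_{i=J+1}^\nu\Big(1-\frac{\delta_{[i]}}i\Big)$$
is within a factor $e^{3\eta}$ of $(\log n)^{-p}\nu^p\prod_{i=J+1}^\nu(1-\delta_{[i]}/i)$.

Condition on all the $T_i$ and on the $\delta_i$ with $T_i\le t'$. The variables $\delta_{[1]},\dots,\delta_{[\nu]}$ are then independent Bernoulli variables with parameters $p+o(1)$, uniformly. Their likelihood ratio to $e_1,\dots,e_\nu$ lies between $n^{-o(1)}$ and $n^{o(1)}$. Apply (5.5) and (5.6) with $z=\log n$, taking $D$ so large that the exceptional probabilities are negligible. Then let $\eta\downarrow0$. ∎

**Proof of Theorem 3.2.** Put $\ell=|\theta|+\varepsilon$, and consider the $\mathcal D$-event
$$\delta_*=1,\qquad T_*\ge\max\{y_0,3(\ell+q)\},\qquad \Xi_1\ge n^{-p-\zeta/2}.$$
Its probability tends to $p$. Indeed, (2.1) and Lemma 5.1 give $\Xi_1\ge S_n(t_n)/(nH_n(t_n))\ge cs_n/\log n$ with probability tending to one.

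Choose $r_n$ with $\phi_x(r_n)\sim1/n$, and $\rho\le1/4$ such that $K\ge1/2$ on $[-\rho,\rho]$. Given $\mathcal D$ in the event above, require that:

1. $X_*\in B_{\rho r_n}$;
2. no other uncensored observation lies in $B_{r_n}$;
3. the other observations in the union of the balls with $\phi_x(h)\le n^{-p-\zeta}$ have total weight at most $n^{1-p-3\zeta/4}$.

By (5.1), requirement 1 has probability at least $c/n$ and requirement 2 has probability at least $c$. By Markov's inequality, requirement 3 has probability tending to one. The first is conditionally independent of the other two. So the resulting event $\mathcal E_n$ has probability at least $c/n$.

On $\mathcal E_n$, every proper $h$ exceeds $r_n$, so $K(U_*)\ge1/2$. By (5.3), a line with $|a|\le\ell$ that meets $*$ meets no other uncensored observation. It is strictly beaten by the line passing exactly through $*$ and a second observation with $W_iK(U_i)>0$. Therefore,
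$$\text{for every proper }h,\text{ a maximizer that meets }*\text{ has }|\hat a|>\ell.\tag{5.7}$$
If also $\phi_x(h)\le n^{-p-\zeta}$, then $W_*K(U_*)\ge n^{1-p-\zeta/2}/2$ exceeds the total weight of all other observations in $B_h$. So every maximizer meets $*$. ∎

**Proof of Theorem 3.1.** Write $I(A)=\kappa_p(AM^*)^{1/p}$, so that $p+I(A^*)=1$.

*Step 1. If $\phi\ge As_n$, then*
$$P(\text{some maximizer lies outside }\mathcal V)\le n^{-p-I(A)+o(1)}.\tag{5.8}$$

Take a small $\eta<\gamma_0/2$, and let $\Sigma=k^{-1}\sum_{i\text{ high}}W_i1_{B_h}(X_i)$. Work on the event of Lemma 5.3, where $M_n(\theta,0)\ge M^*-\eta$. By (5.4), a line meeting a high observation in $B_h$ has $M_n\le\Sigma+\eta+o(1)$. Any other line outside $\mathcal V$ has $M_n\le M^*-\gamma_0+\eta$. So all maximizers lie in $\mathcal V$ unless $\Sigma>M^*-4\eta$.

If $\phi\ge n^{-p/2}$, then $\Sigma\le n^{-p/4}$ and we are done. Otherwise, let $N$ be the number of uncensored high observations in $B_h$. When there are at most $2n^\xi$ high observations, (5.1) gives
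$$P(N\ge j|\mathcal D)\le(2C_0n^\xi\phi)^j,\qquad\text{where } n^\xi\phi\le n^{-p/4}.$$
Given $r$, choose $j_0$ with $P(N>j_0)=O(n^{-r})$, and choose $J\ge j_0/\eta$. By (2.1), the top $J$ observations have total weight at most $n\Xi_J$, and every other observation has weight at most $n\Xi_J/J$. Thus $\Sigma\le(1+\eta)\Xi_J/\phi$ if $N\le j_0$, and $\Sigma=0$ if $N=0$. Hence
$$P(\Sigma>M^*-4\eta)\le2C_0n^\xi\phi\;P\Big(\Xi_J>\frac{M^*-4\eta}{1+\eta}\,\phi\Big)+O(n^{-r}).$$
If $\phi/s_n$ exceeds a large constant, Lemma 5.4 makes this $O(n^{-r})$. If not, then $\phi=n^{-p+o(1)}$, and Lemma 5.4 gives (5.8) on letting $\eta,\xi\downarrow0$.

*Step 2. If $\phi\le As_n$, then for every $\varepsilon>0$,*
$$P(|\hat\theta-\theta|>\varepsilon)\ge\phi\,n^{-I(A)+o(1)}.\tag{5.9}$$

Fix $\eta>0$, and put $\ell=|\theta|+\varepsilon$ and $\rho_n=n^{-3\eta/d}$. Potter's bounds for regularly varying functions give, for large $n$,
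$$n^{-4\eta}\le\phi_x(\rho_nh)/\phi\le\phi_x(2\rho_nh)/\phi\le n^{-2\eta}.$$
Choose $L>\theta+q$ with $20C_0S(L)\le\eta M^*$. W.o.p. we have $S_n(L)\le2S(L)$, and $T_*$ exceeds any fixed constant. Since $Y$ has all moments, also $T_*\le n^\eta$ w.o.p.

Condition on $\mathcal D$ having these properties, together with $\delta_*=1$ and $\Xi_1>(1+3\eta)AM^*s_n$. Require that:

1. $X_*\in B_{\rho_nh}$;
2. $k^{-1}\sum_{i\ne*,\,T_i>L}W_i1_{B_h}(X_i)\le\eta M^*$;
3. $k^{-1}\sum_{i\ne*}W_i1_{B_{2\rho_nh}}(X_i)\le10C_0n^{-2\eta}$.

By (5.1), conditional independence and Markov's inequality, these hold together with conditional probability at least $c\phi n^{-4\eta}$.

A line through $*$ receives from it the contribution $M_*=\Xi_1K(U_*)/\phi\ge(1+2\eta)M^*$. By Lemma 5.2(a) and requirement 2, a line that misses $*$ has $M_n\le(1+\eta)M^*+o(1)$. So every maximizer meets $*$. If a maximizer had $|a|\le\ell$, then (5.3) and requirement 3 would give
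$$\max M_n\le M_*+10C_0n^{-2\eta}.\tag{5.10}$$

We exhibit a better line. Fix a small $u_0>0$. W.o.p. at least $ck$ uncensored observations have $u_0\le|U_i|\le2u_0$ and $K(U_i)\ge1/2$, and each has $W_i\ge1$. The slopes $(T_i-T_*)/(U_i-U_*)$ of these observations are $O(n^\eta)$. So at least $ckn^{-\eta}$ of the slopes lie in one interval of length $q/4$. A line through $*$ with slope in that interval has residual at most $q/2$ at each corresponding observation. Its value is at least $M_*+cn^{-\eta}$, contradicting (5.10).

Thus $|\hat a|>\ell$. Lemma 5.4 gives (5.9) on letting $\eta\downarrow0$.

*Step 3.* Parts (i) and (ii) follow from (5.8), (5.9) and Lemma 5.2(b).

For (iii), choose $A<A^*$ with $\phi\le As_n$ for large $n$, and write $p+I(A)=1-2\zeta$. If $\phi\ge n^{-p-\zeta}$, then (5.9) gives a probability of at least $1/n$. If $\phi<n^{-p-\zeta}$, Theorem 3.2 gives a probability of at least $c/n$, since $h_n$ is proper w.o.p. The series therefore diverges. ∎

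**Proof of Corollary 3.3.** The inequality $p<d/(2b_1+d)$ implies that $\sqrt{\log n/k}=o(h^{b_1})$ uniformly over $\phi\ge n^{-p-\zeta'}$, for every sufficiently small $\zeta'>0$.

(i) Theorem 3.1(ii) with $h_n=C(\log n/n)^{p/d}$ and $C$ large gives the rate $u_n$. Conversely, suppose the estimator converges almost completely. By Theorem 3.1(iii), $\phi\ge A^*s_n/2$ along a subsequence. Along it, (5.8) and Lemma 5.2(b) give $|\hat\theta-\theta|\ge ch^{b_1}\ge cu_n$ with probability tending to one.

(ii) Take $\xi$ small and $\zeta'=\xi(1-p)/2$. Construct $\mathcal E_n$ as in the proof of Theorem 3.2, with $\zeta'$ in place of $\zeta$ and $\varepsilon=1$. Require in addition that no uncensored high observation other than $*$ lies in a ball with $\phi_x(h)\le n^{-p/2}$. This requirement does not involve $X_*$. On the event that there are at most $2n^\xi$ high observations, it fails with conditional probability $O(n^{\xi-p/2})$. So the probability of the event is still at least $c/n$, even after intersecting with the events of Lemmas 5.2 and 5.3.

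Let $h\le\bar h_n$ be proper. If the maximizer meets $*$, its error exceeds $1$ by (5.7). If not, then $\phi>n^{-p-\zeta'}$. The other high observations contribute nothing when $\phi\le n^{-p/2}$, and at most $n^{-p/4}$ otherwise. Lemma 5.3 with $\eta<\gamma_0/3$ then places the maximizer in $\mathcal V$. By Lemma 5.2(b), its error is at least $ch^{b_1}\ge cn^{-(p+\zeta')b_1/d}$. Taking $\xi$ small enough finishes the proof. ∎

**Proof of Theorem 3.4.** Let $\zeta>0$ be a small constant, and define $t'$ by $G(t')=\zeta/k$. Put
$$F_i=\{\delta_i=1,\ T_i>t',\ |U_i|\le\zeta\}.$$
The assumptions give $nP(F_1)\ge c_\zeta k^{-1/\gamma}$ and $nP(F_1)\to0$.

Condition on observation 1 lying in $F_1$. Since $n/k\to\infty$, its rank from the top is at most $2\zeta n/k$ with probability tending to one. Also, $S_n(T_1-)$ is at least the Kaplan–Meier estimator at $\tau$ computed from the other observations. The latter converges to $S(\tau)$ by the strong law of [13]. So (2.1) gives
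$$W_1K(U_1)/k\ge S(\tau)/(8\zeta)$$
with probability tending to one.

Put $C_1=(\tau+|\theta|+\varepsilon+q)/\varepsilon$. By (5.1) and Markov's inequality, with probability at least $4/5$,
$$\frac1k\sum_{i\ge2}W_i1_{\{|U_i|\le1\}}\le10C_0,\qquad \frac1k\sum_{i\ge2}W_i1_{\{|U_i|\le C_1\zeta\}}\le11C_0(C_1\zeta)^d .$$
For small $\zeta$, the first bound forces every maximizer to meet observation 1.

If such a line has $|a-\theta|\le\varepsilon$, then $|bU_1|\ge\varepsilon$, so $|b|\ge\varepsilon/\zeta$. It then meets only observations with $|U_i|\le C_1\zeta$, and the observations $i\ge2$ contribute at most $11C_0(C_1\zeta)^d$.

Compare this with the horizontal line at height $T_1$. Fix a nondegenerate compact interval inside $(\max\{y_0,\tau-q/2\},\tau)$. With probability tending to one, the uncensored observations in that interval contribute at least $c_0>0$ to the horizontal line, where $c_0$ does not depend on $\zeta$. For small $\zeta$, the horizontal line is therefore better.

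Hence $P(|\hat\theta-\theta|>\varepsilon\mid F_1)\ge1/2$ for large $n$. Bonferroni's inequality gives
$$P(|\hat\theta-\theta|>\varepsilon)\ge\tfrac12nP(F_1)-\tfrac12\big(nP(F_1)\big)^2\ge ck^{-1/\gamma}.$$
For $\gamma\ge1$, this is at least $c/n$. ∎

**Proof of Proposition 3.5.** For fixed $L<\tau$, w.o.p. capping does not affect the observations with $T_i\le L$. So Lemma 5.2 remains valid.

Choose $t'$ with $\omega_nH(t')\to0$ and $nH(t')/\log n\to\infty$. By Lemma 5.1, w.o.p.,
$$\frac1n\sum_{T_i>L}\min(W_i,\omega_n)\le S_n(L)-S_n(t')+\omega_nH_n(t')\le S(L)-S(\tau)+o(1).$$
The right side is small when $L$ is near $\tau$. Since $k/(\omega_n\log n)\to\infty$, (5.2) shows that these observations contribute less than $\gamma_0/2$ w.o.p. By (5.4) and Lemma 5.2(a), all maximizers lie in $\mathcal V$. Lemma 5.2(b) gives (3.1). ∎

## 6. Conclusion

Under (A1)–(A6), the bandwidth condition of [1] must be strengthened. The small ball probability must exceed $A^*$ times the lifetime mass beyond the level reached by about $\log n$ observations. Under heavy censoring this changes the exponent of the best almost complete rate, while capping the weights restores the classical rate.

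Our lower bounds concern deviations of small but non-summable probability and do not contradict convergence in probability. We have not decided the boundary case $\phi_x(h_n)/s_n\to A^*$. Nor have we treated exponentially small ball probabilities, such as those of infinite-dimensional Gaussian processes.
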